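# Learning the Loss by Maximum Likelihood in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex loss for linear regression can be learned together with the coefficients by maximizing the likelihood over all log-concave noise densities. This estimator has no tuning parameters and is known to be consistent when the dimension $p$ is $o(n)$. We determine when it matches the best convex loss chosen with knowledge of the noise. For Gaussian covariates, log-concave noise with finite Fisher information, and $\log n\ll p\le(1-\delta)n$, it does so if and only if $p/n\to0$. When $p/n$ has a positive limit, we characterize the estimator by an entropy minimization over Wasserstein balls. Every limiting loss is then piecewise linear with isolated kinks, and the error is strictly suboptimal for every noise density with finite variance. In particular, under Gaussian noise the estimator is strictly worse than least squares. A rank estimator with estimated scores attains the optimum without knowing the noise.

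## 1 Introduction

The best loss for fitting a linear model $y=X\theta_0+\varepsilon$, with $X\in\mathbb R^{n\times p}$, depends on the noise distribution, which is usually unknown. Dümbgen, Samworth and Schuhmacher [7] proposed to learn the loss and the coefficients jointly:

$$(\hat\theta,\hat\rho)\in\arg\min_{\theta,\rho}\ \frac1n\sum_{i=1}^n\rho(y_i-x_i^\top\theta)+\log\int e^{-\rho}.\tag{1}$$

Here $\rho$ ranges over lower semicontinuous convex functions $\mathbb R\to(-\infty,\infty]$ with $0<\int e^{-\rho}<\infty$. This is maximum likelihood over all log-concave noise densities. It is consistent when $p/n\to0$, and in simulations it can improve substantially on least squares [7, 8].

Consistency does not say whether the learned loss is a good one. In high dimension there is a further complication, because the optimal loss depends on $p/n$ and generally differs from the negative log-density of the noise [2]. One might hope that (1) adjusts for this, since it fits the loss to residuals whose distribution also depends on $p/n$. For Gaussian noise, least squares is optimal and has Gaussian residuals, so the quadratic loss reproduces itself. We study the following question:

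> **In which dimensions does maximum likelihood learn an optimal convex loss?**

We answer it for Gaussian covariates. We rewrite the fit of $\rho$ as a convex program over rank scores and use this program in two regimes. If $\log n\ll p\ll n$, the estimator attains the Fisher information bound with the exact constant. If $p/n\to\gamma\in(0,1)$, every smoothly curved loss is unstable under short oscillations. The learned loss breaks into linear pieces, and its error exceeds the optimum.

## 2 Background

For a fixed convex loss, the limiting error as $p/n\to\gamma$ is described by two scalar equations [6, 9, 18]. Bean, Bickel, El Karoui and Yu [2] optimized these equations over the loss when the noise density is known and log-concave. These results do not cover (1), which optimizes over an infinite-dimensional family of losses and is not jointly convex.

In fixed dimension, Feng, Kao, Xu and Samworth [11] learn an optimal convex loss by kernel smoothing, score matching and cross-fitting. For (1) itself, the strongest published result we know in growing dimension is the consistency theorem [7, Theorems 3.6 and 3.7], which gives no rate. We know of no earlier analysis with $p$ proportional to $n$. Appendix A discusses other related work and the origins of our tools.

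Section 3 treats proportional dimension and Section 4 treats sublinear dimension.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$. Let $\mathcal C\subset L^2(0,1)$ be the cone of nondecreasing functions and $\Pi$ the projection onto it. We identify a law on $\mathbb R$ with its quantile function, so $\|R-R'\|$ is the Wasserstein distance $W_2$. The empirical quantile function of $z\in\mathbb R^n$ is $Q_z$, and it satisfies $\|Q_z-Q_{z'}\|\le|z-z'|/\sqrt n$. We write $R'\preceq R$ if $\int\rho(R')\le\int\rho(R)$ for every convex $\rho$. Finally, $\tilde u=\min(u,1-u)$, and $G$ is a standard Gaussian independent of the noise.

## 3 Proportional Dimension

### 3.1 Regression Problem and Optimal Error

We make the following assumption throughout.

**Assumption 3.1.** *The rows of $X$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ invertible. The errors are i.i.d. with law $P$, independently of $X$. The law $P$ is fixed and has a density, mean zero and finite variance $\sigma^2$.*

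A minimizer of (1) exists almost surely when $n\ge p+2$ [7, Theorem 3.2]. Our results hold for any measurable choice of it. Its error and its residual distribution are

$$\hat r=|\Sigma^{1/2}(\hat\theta-\theta_0)|,\qquad \hat R=Q_{y-X\hat\theta}.$$

Let $Z_r$ be the quantile function of $\varepsilon_1+rG$, and let $f_r$ be its density. For $r>0$, define

$$s_r(u)=\mathbb E[G\mid\varepsilon_1+rG=Z_r(u)]=-r\,\frac{f_r'}{f_r}(Z_r(u)).$$

The function $r\mapsto\|\Pi s_r\|^2$ increases continuously and strictly from $0$ to $1$ (Lemma B.2). For $\gamma\in(0,1)$, we define $r_*=r_*(\gamma)$ by

$$\|\Pi s_{r_*}\|^2=\gamma.$$

This is the natural benchmark. The equations of [6, 9, 18] state that the limiting error $r$ of a convex M-estimator satisfies

$$\|\Psi\|^2=\gamma r^2,\qquad\langle\Psi,s_r\rangle=\gamma r\tag{2}$$

for some $\Psi\in\mathcal C$. Since $\langle\Psi,s_r\rangle\le\langle\Psi,\Pi s_r\rangle$, the Cauchy–Schwarz inequality gives $r\ge r_*$.

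For log-concave $P$ we have $\Pi s_r=s_r$, and $r_*$ is the optimal error found in [2]. For Gaussian noise, $r_*^2=\sigma^2\gamma/(1-\gamma)$, which is the limiting squared error of least squares.

### 3.2 Convex Program and Limiting Problem

For $R\in\mathcal C$, let

$$H(R)=\inf_\rho\Big\{\int_0^1\rho(R(u))\,du+\log\int e^{-\rho}\Big\}.$$

Then $\hat\theta$ minimizes $H(Q_{y-X\theta})$. For nonconstant $R$, the infimum is attained by $\rho_R=-\log f_R$, where $f_R$ is the log-concave projection of the law $R$. Let $R^*$ be the quantile function of $f_R$ and put $J_R=f_R\circ R^*$. This function belongs to the set $\mathcal J$ of positive concave functions on $(0,1)$ [4].

For $J,J'\in\mathcal J$, define

$$M(R,J)=\int_{(0,1)}J\,dR-\int_0^1\log J-1,\qquad d(J,J')=\big\|\min\{1,|\log(J/J')|\}\big\|.$$

**Theorem 3.2.** *For nonconstant $R\in\mathcal C$, we have $H(R)=M(R,J_R)$, and*

$$M(R,J)\ge H(R)+\tfrac13d(J,J_R)^2\qquad\text{for all }J\in\mathcal J.\tag{3}$$

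*Proof.* See Appendix C.1.

Thus $H(R)=\min_JM(R,J)$. The objective is convex in $J$, and the residuals enter only through a bilinear term. This term is Jaeckel's rank dispersion [13], so (1) is a rank regression with learned scores.

We next describe the limit of (1). Let

$$\mathcal F=\{(r,R):r\ge0,\ R\in\mathcal C,\ \|R-Z_r\|\le\sqrt\gamma\,r\},\qquad \mathcal M=\arg\min_{(r,R)\in\mathcal F}H(R).$$

**Theorem 3.3.** *Suppose $p/n\to\gamma\in[0,1)$. The set $\mathcal M$ is nonempty and compact in $\mathbb R\times L^1(0,1)$. The distance from $(\hat r,\hat R)$ to $\mathcal M$ in this space tends to zero in probability, and $H(\hat R)\to\min_{\mathcal F}H$ in probability.*

*Proof.* See Appendix C.2.

An estimation error of size $r$ blurs the noise into $Z_r$, which raises its entropy. The freedom to choose the direction of the error then permits a displacement of size $\sqrt\gamma\,r$, which can lower the entropy. The estimator balances these two effects.

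### 3.3 Learned Loss and Error

**Theorem 3.4.** *Let $\gamma\in(0,1)$ and $(r,R)\in\mathcal M$.*

1. *The loss $\rho_R$ is piecewise linear, with finitely many kinks in each compact subset of the interior of its domain.*
2. *The law $R$ has an atom.*
3. *$r>r_*(\gamma)$.*

*Consequently, if $p/n\to\gamma$, there is $c=c(P,\gamma)>0$ such that $\mathbb P(\hat r\ge r_*(\gamma)+c)\to1$.*

*Proof.* See Appendix C.3.

The theorem includes the well-specified case. For Gaussian noise, it shows that (1) does not learn the quadratic loss and is strictly worse than least squares.

This gap is not forced by ignorance of $P$. For a centered law $P'$ with variance $\sigma'^2$, let $\mathcal T_\gamma P'$ be the law of $(1-\gamma)\varepsilon'+\sqrt{\gamma(1-\gamma)}\,\sigma'G$, where $\varepsilon'\sim P'$. Among noise laws satisfying Assumption 3.1, let $\hat P$ minimize, to within $1/n$, the $W_2$ distance between $\mathcal T_{p/n}P'$ and the empirical law of the least squares residuals. Let $\hat a$ be the function $\Pi s_{r_*}$ computed from $\hat P$ and $p/n$. Consider the convex program

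$$\tilde\theta\in\arg\min_\theta\ \langle\hat a,Q_{y-X\theta}\rangle.$$

**Theorem 3.5.** *If $p/n\to\gamma\in(0,1)$, then $|\Sigma^{1/2}(\tilde\theta-\theta_0)|\to r_*(\gamma)$ in probability.*

*Proof.* See Appendix C.4.

## 4 Sublinear Dimension

For $\gamma=0$, Theorem 3.3 gives only consistency. Finding the error requires control of the objective to within $o(p/n)$. Inequality (3) supplies this control: it charges the learned loss for departing from the loss fitted to the true errors.

**Theorem 4.1.** *Suppose $P$ has a log-concave density $f$ that is absolutely continuous on $\mathbb R$, with $I=\int f'^2/f<\infty$. If $p/\log n\to\infty$ and $p/n\to0$, then*

$$\frac np\,\hat r^2\to\frac1I\quad\text{in probability.}$$

*Proof.* See Appendix D.

The limit is the Cramér–Rao value for a known noise density. Combining the two regimes gives the following answer to our question.

**Corollary 4.2.** *Let $P$ be as in Theorem 4.1, and suppose $p/\log n\to\infty$ and $\limsup p/n<1$. Then $\hat r/r_*(p/n)\to1$ in probability if and only if $p/n\to0$.*

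*Proof.* For log-concave $P$, the quantity $\|\Pi s_r\|^2/r^2$ is the Fisher information of $f_r$. It tends to $I$ as $r\to0$, by convexity and lower semicontinuity of Fisher information. Hence $r_*(\gamma)^2\sim\gamma/I$ as $\gamma\to0$, and Theorem 4.1 gives one direction. For the other, apply Theorem 3.4 along a subsequence on which $p/n$ has a positive limit. ∎

## 5 Conclusion and Future Work

With Gaussian covariates and well-specified noise of finite Fisher information, learning a convex loss by maximum likelihood costs nothing to first order when $\log n\ll p\ll n$. In proportional dimension it has a strictly positive cost, although the optimal error remains attainable from the data.

We have not quantified the gap $c(P,\gamma)$ or shown that the limiting error is unique. Non-Gaussian covariates are also left open. Our results concern global minimizers of (1), and local optimization methods may select different losses.

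# Appendix

## A More on Prior Work

Laha [15] conjectured efficiency of the analogous estimator in the symmetric location model, which we do not treat. Compton and Schramm [5] study adaptive regression with symmetric log-concave errors using data-dependent $L_q$ losses. Bellec and Koriyama [3] estimate the risk of M-estimators in proportional dimension and use the estimate to tune the scale of a loss.

Several of our tools have close precedents. The quantity $\|\Pi s_r\|^2/r^2$ is the antitonic information of [11], evaluated at $f_r$. Theorem 3.2 is derived from the characterization in [7] and is related to the entropy duality of Koenker and Mizera [14]. Montanari and Zhou [17] proved that one-dimensional projections of Gaussian data lie asymptotically within $W_2$ distance $\sqrt\gamma$ of the Gaussian law. Lemmas B.1(a) and B.3(a) adapt their bound. Recovering the noise law from high-dimensional regression errors by deconvolution appears in [10].

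## B Technical Lemmas

By a change of variables we take $\Sigma$ to be the identity. With $t=\theta_0-\theta$, the residual vector is $\varepsilon+Xt$. The vectors $g\in\mathbb R^n$ and $h\in\mathbb R^p$ are standard Gaussian, independent of each other and of $\varepsilon$.

We use the following results from [7].

- **(F1)** For nonconstant $R$, the density $f_R$ is unique. Its law has the same mean and the same convex support as $R$ (Theorem 2.2 and Remark 2.3). Also $H(cR+b)=H(R)+\log c$ for $c>0$.
- **(F2)** If $F$ and $F^*$ are the distribution functions of $R$ and $R^*$, then $\int_{-\infty}^xF^*\le\int_{-\infty}^xF$. Equality holds at each interior point of the support near which $\rho_R$ is not affine (Theorem 2.7).
- **(F3)** The functional $H$ is $L^1$-continuous with values in $[-\infty,\infty)$, and equals $-\infty$ only at constants. If $R_n\to R$ in $L^1$ with $R$ nonconstant, then $f_{R_n}\to f_R$ in $L^1$ and locally uniformly inside the support (Theorem 2.15). In particular, $J_{R_n}\to J_R$ pointwise.
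- **(F4)** We have $H(R)\ge\log\|R-\int R\|_{L^1}$ (Lemma 3.1), and $H(Z_r)>H(Z_0)$ for $r>0$ (Theorem 3.5).

By definition, $R'\preceq R$ implies $H(R')\le H(R)$. For $a,R',R\in\mathcal C$, it also implies $\langle a,R'\rangle\le\langle a,R\rangle$.

**Lemma B.1.**

*(a) For a nonempty Borel set $\mathcal G\subset\mathbb R^n$ and $b>0$,*

$$\mathbb P\big(\exists\,|e|=1:\operatorname{dist}(Xe,\mathcal G)\ge b\big)\le2\mathbb P(g\notin\mathcal G)+2\mathbb P(|h|\ge b).$$

*(b) For a nonempty closed convex set $K\subset\mathbb R^n$ and $r\ge0$,*

$$\mathbb P\big(\varepsilon+Xt\notin K\text{ for all }|t|\le r\big)\le2\mathbb P\big(\operatorname{dist}(\varepsilon+rg,K)>r|h|\big).$$

*Both sets may depend on $\varepsilon$.*

*Proof.* Condition on $\varepsilon$. Gordon's inequality [12], in the form used in [16, 18], states that for compact index sets and continuous $\psi$,

$$\mathbb P\Big(\min_{(t,z)}\max_v\{v^\top Xt+\psi(t,z,v)\}\le c\Big)\le2\mathbb P\Big(\min_{(t,z)}\max_v\{|t|g^\top v+|v|h^\top t+\psi(t,z,v)\}\le c\Big).$$

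For (a), take $|t|=|v|=1$, $z$ in a compact set $A$, and $\psi=-v^\top z$. This gives

$$\mathbb P(\exists\,|e|=1:Xe\in A)\le2\mathbb P(\operatorname{dist}(g,A)\le|h|).$$

The bound extends to closed $A$ by exhaustion. Apply it to $A=\{z:\operatorname{dist}(z,\mathcal G)\ge b\}$.

For (b), first let $K$ be compact, with support function $\sigma_K$. By strict separation, the event on the left implies

$$\min_{|v|=1}\max_{|t|=r}\{-v^\top Xt-v^\top\varepsilon+\sigma_K(v)\}<0.$$

Apply Gordon's inequality to $-X^\top$ and let $c\uparrow0$. The comparison variable has the law of $r|h|-\max_{|v|=1}\{v^\top(\varepsilon+rg)-\sigma_K(v)\}$. This is negative exactly when $\operatorname{dist}(\varepsilon+rg,K)>r|h|$. For general $K$, intersect with growing balls. ∎

**Lemma B.2.**

1. *The map $(P,r)\mapsto s_r$ is $L^2$-continuous for $r>0$ and $W_2$-convergence of $P$. Moreover, $Z_r=Z_0+\int_0^rs_\tau\,d\tau$, and $\|s_r\|\to0$ as $r\to0$.*
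2. *For nonconstant $a\in\mathcal C$, the map $r\mapsto\langle a,Z_r\rangle$ is strictly convex.*
3. *$\|\Pi s_r\|$ increases continuously and strictly from $0$ to $1$.*
4. *For $r>0$, the function $Z_r-r\Pi s_r$ is strictly increasing on $(0,1)$.*

*Proof.* (1) The positive density $f_r$ and its derivative depend continuously on $(P,r)$, locally uniformly on $\mathbb R$. This gives pointwise continuity of $s_r$. The bound $\int s_r^4\le\mathbb EG^4$ upgrades it to $L^2$.

The distribution function $F_r$ satisfies $\partial_rF_r=rf_r'$. Differentiating $F_r(Z_r(u))=u$ gives $\partial_rZ_r=s_r$, and $\|Z_r-Z_0\|\le r$. If $f$ is the density of $P$, then

$$\|s_r\|_{L^1}=\int\big|\mathbb E\,G\{f(x-rG)-f(x)\}\big|\,dx\to0$$

by continuity of translations in $L^1$. The fourth moment bound again gives $L^2$ convergence.

(2) The quantity $c_v(r)=\int_v^1Z_r$ is the maximum of $\mathbb E[(\varepsilon_1+rG)1_E]$ over events $E$ of probability $1-v$, so it is convex in $r$. Up to null sets, the unique maximizer is $\{\varepsilon_1+rG>Z_r(v)\}$. These events differ for different $r>0$, so $c_v$ is affine on no interval. Since $Z_r$ has mean zero, $\langle a,Z_r\rangle=\int c_v(r)\,da(v)$, and the claim follows.

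(3) We have $\int_v^1s_r=rf_r(Z_r(v))>0$, so $\Pi s_r\ne0$. Therefore $\|\Pi s_r\|$ is the attained maximum of $\langle a,s_r\rangle$ over centered $a\in\mathcal C$ of unit norm. Each $\langle a,s_r\rangle$ is strictly increasing by (2), so the maximum is too. Part (1) gives continuity and the limit at zero. For the Gaussian quantile function $\Phi^{-1}$, we have $\langle\Phi^{-1},Z_r\rangle/r\to1$ as $r\to\infty$, and convexity gives $\langle\Phi^{-1},s_r\rangle\to1$. Finally, $\|s_r\|\le1$.

(4) The function $Z_r-rs_r$ is the posterior mean of $\varepsilon_1$. It is strictly increasing because its derivative in the observation is the posterior variance divided by $r^2$. Now $\Pi s_r$ is the derivative of the greatest convex minorant of $u\mapsto\int_0^us_r$. It is continuous, equals $s_r$ on the contact set, and is constant on each complementary interval. Thus the continuous function $Z_r-r\Pi s_r$ is strictly increasing on the contact set and on each complementary interval, and hence everywhere. ∎

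**Lemma B.3.** *Suppose $p/n\to\gamma\in[0,1)$ and fix $(r,R)\in\mathcal F$. There is $\delta_n\to0$ such that, with probability tending to one:*

*(a) $\|Q_{\varepsilon+Xt}-Z_{|t|}\|\le\sqrt\gamma\,|t|+\delta_n(1+|t|)$ for all $t$;*

*(b) there are $|t|\le r$ and $R'\in\mathcal C$ with $R'\preceq R$ and $\|Q_{\varepsilon+Xt}-R'\|\le\delta_n$.*

*Proof.* The empirical law of $(\varepsilon_i,g_i)$ converges in $W_2$. Hence, for some $\delta_n'\to0$ and with probability tending to one, $g$ belongs to

$$\mathcal G=\{g:\|Q_{\varepsilon+\tau g}-Z_\tau\|\le\delta_n'(1+\tau)\text{ for all }\tau\ge0\}.$$

Lemma B.1(a) with $b=\sqrt p+n^{1/4}$ gives (a).

For (b), let $z\in\mathbb R^n$ list the averages of $R$ over the intervals $((k-1)/n,k/n)$. Then $Q_z\preceq R$ and $Q_z\to R$ in $L^2$. Let $K_0$ be the convex hull of the permutations of $z$. Every $z'\in K_0$ satisfies $Q_{z'}\preceq R$, and

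$$\operatorname{dist}(\varepsilon+rg,K_0)\le\sqrt n\,\|Q_{\varepsilon+rg}-Q_z\|\le r|h|+o_p(\sqrt n).$$

Apply Lemma B.1(b) to the closed $\delta_n\sqrt n$-neighborhood of $K_0$, with $\delta_n\to0$ sufficiently slowly. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3.2

The functions $x\mapsto\int_{-\infty}^xF$ and $v\mapsto\int_0^vR$ are convex conjugates. Therefore (F1) and (F2) give

$$\int_0^vR^*\ge\int_0^vR,\qquad\text{with equality for }v\in\{0,1\}\cup\operatorname{supp}J_R''.\tag{4}$$

To check the equality on $\operatorname{supp}J_R''$, note that $J_R'=-\rho_R'\circ R^*$. So $x=R^*(v)$ is a point of equality in (F2), and $\int_0^vR^*=vx-\int_{-\infty}^xF\le\int_0^vR$.

Every $J\in\mathcal J$ has the representation

$$J(u)=J(0+)(1-u)+J(1-)u+\int(\min(u,v)-uv)\,\mu(dv),\qquad\mu=-J''\ge0.$$

The three kernels integrate against $dR$ to $\int R-R(0+)$, $\ R(1-)-\int R$ and $v\int R-\int_0^vR$, respectively. By (F1), the first two values are unchanged when $R$ is replaced by $R^*$. Hence (4) gives

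$$\int J\,dR\ge\int J\,dR^*=\int_0^1J/J_R,$$

with equality for $J=J_R$.

Differentiating the objective defining $H$ along $\rho=c\rho_R$ at $c=1$ gives $H(R)=\int\rho_Rf_R=-\int_0^1\log J_R$. Consequently

$$M(R,J)-H(R)\ge\int_0^1\Big(\frac J{J_R}-1-\log\frac J{J_R}\Big),$$

with equality at $J_R$. Now use $e^x-1-x\ge\min(1,x^2)/3$. ∎

### C.2 Proof of Theorem 3.3

By Helly's theorem and uniform integrability, $L^2$-bounded subsets of $\mathcal C$ are relatively compact in $L^1$. By Fatou's lemma, $\mathcal F$ is closed. It contains no constant $R$, because $Z_r$ has distance $\sqrt{\sigma^2+r^2}>\sqrt\gamma\,r$ from the constants.

Choose $c>0$ and a bounded centered $a\in\mathcal C$ with $\|a\|=1$ and $\langle a,\Phi^{-1}\rangle\ge\sqrt\gamma+2c$. Since $\|Z_r-r\Phi^{-1}\|\le\sigma$, we have $\langle a,R\rangle\ge2cr-\sigma$ on $\mathcal F$. By (F4), $H(R)\to\infty$ uniformly on $\mathcal F$ as $r\to\infty$. Together with (F3), this shows that $\mathcal M$ is nonempty and compact.

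Apply Lemma B.3 to a point of $\mathcal M$, and consider any sequence of realizations on which its conclusions hold. Every $L^1$ limit of the residual laws in part (b) is dominated in convex order by the chosen minimizer. Hence $\limsup H(\hat R)\le\min_{\mathcal F}H$.

By part (a), $\langle a,\hat R\rangle\ge c\hat r-\sigma-1$ for large $n$. So $\hat r$ is bounded by (F4), and $\hat R$ is bounded in $L^2$. Every limit point of $(\hat r,\hat R)$ lies in $\mathcal F$ by part (a), and therefore in $\mathcal M$ by (F3). Since the realizations were arbitrary, both convergences follow. ∎

### C.3 Proof of Theorem 3.4

We repeatedly use the following observation. If $\|R'-Z_{r'}\|<\sqrt\gamma\,r'$, then $(r',cR')\in\mathcal F$ for some $c<1$, and so $H(R')>\min_{\mathcal F}H$. Thus every minimizing $R$ satisfies

$$\|R-Z_{r'}\|\ge\sqrt\gamma\,r'\qquad\text{for all }r'>0.\tag{5}$$

Lemma B.2(1) gives $\|Z_0-Z_{r'}\|=o(r')$, so (5) rules out $r=0$. Put $Z=Z_r$ and $\Psi=Z-R$. Then $\|\Psi\|=\sqrt\gamma\,r$. Also $\int R=0$, since otherwise the centered version of $R$ would violate (5).

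**Step 1: first-order conditions.** Let $\rho=\rho_R$. Any $R'\in L^2$ with $\|R'-Z\|\le\sqrt\gamma\,r$ has a feasible increasing rearrangement, so $\int\rho(R')\ge H(R)=\int\rho(R)$. By convex separation, there are $\alpha,\beta\ge0$, not both zero, such that $R$ minimizes

$$\alpha\int\rho(R')+\beta\|R'-Z\|^2\qquad\text{subject to }\int\rho(R')<\infty.$$

There are three cases.

- If $\alpha,\beta>0$, pointwise minimization gives $R=\operatorname{prox}_{\lambda\rho}(Z)$ with $\lambda=\alpha/(2\beta)$.
- If $\alpha=0$, then $R$ is $Z$ clipped to the closure of the domain of $\rho$.
- If $\beta=0$, then $R$ takes values in $\arg\min\rho$. Clipping $Z$ to this interval gives a minimizer that is at least as close to $Z$. By (5) and uniqueness of the nearest point, it equals $R$.

In each case $R=T(Z)$ with $T$ nondecreasing and 1-Lipschitz. Thus $R$ and $\Psi$ are continuous, nondecreasing, centered and nonconstant. It follows that

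$$\langle R,\Psi\rangle>0.\tag{6}$$

Couple $T(\varepsilon_1+rG)$ with $\varepsilon_1+r'G$. By (5),

$$\gamma r'^2\le\gamma r^2+2(r'-r)\langle\Psi,s_r\rangle+(r'-r)^2,$$

with equality at $r'=r$. Differentiating gives $\langle\Psi,s_r\rangle=\gamma r$. Hence (2) holds.

**Step 2: the kinks are isolated.** Put $J=J_R$ and $\mu=-J''$. Suppose that $\operatorname{supp}\mu$ accumulates at a point of $(0,1)$. Then arbitrarily small neighborhoods of this point, of length $\ell$, contain eight support points $v_1<\dots<v_8$. On these neighborhoods, $J\ge c_0$ for a fixed $c_0>0$. By (4) and continuity, $R(v_j)=R^*(v_j)$, so the values $R(v_j)$ are strictly increasing.

We perturb both arguments of $M$. Let $\phi$ be the trapezoidal function that rises from $0$ to $1$ on $[R(v_1),R(v_2)]$ and falls to $0$ on $[R(v_5),R(v_6)]$. Put $\zeta=\phi\circ R$. Then $\|\zeta\|^2\le\ell$, and $R+x\zeta\in\mathcal C$ for small $|x|$.

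Choose pairwise disjoint small intervals around the $v_j$, and let $m_j$ be the restriction of $\mu$ to the $j$th interval, normalized to mass one. Define $\kappa$ to vanish near $0$ and to satisfy

$$\kappa''=b_1(m_3-m_4)-b_2(m_7-m_8).$$

Choose $b_1,b_2>0$ so that $\kappa$ rises to $1$ and then returns to $0$. Then $0\le\kappa\le1$, its support has length at most $\ell$, and $J+x\kappa\in\mathcal J$ for small $|x|$. Moreover, $\kappa=0$ on $[v_1,v_2]$ and $\kappa=1$ on $[v_5,v_6]$, so $\int\kappa\,d\zeta=-1$.

Theorem 3.2 gives $H(R\pm x\zeta)\le M(R\pm x\zeta,J\pm x\kappa)$. Adding the two inequalities cancels the linear terms:

$$H(R+x\zeta)+H(R-x\zeta)-2H(R)\le x^2(-2+\ell/c_0^2)+o(x^2).\tag{7}$$

On the other hand, (6) says that $c=1$ is a simple root of $\|cR-Z\|^2=\gamma r^2$. So for $\xi$ near zero in $L^2$, there is a smooth function $c(\xi)$ with $c(0)=1$ and $\|c(\xi)(R+\xi)-Z\|^2=\gamma r^2$. Minimality gives $H(R\pm x\zeta)+\log c(\pm x\zeta)\ge H(R)$. The left side of (7) is therefore at least $-Cx^2\|\zeta\|^2\ge-C\ell x^2$, where $C$ depends only on $R$ and $Z$.

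For small $\ell$ this contradicts (7). Since $J'=-\rho'\circ R^*$, claim 1 follows.

**Step 3: atoms and strict suboptimality.** The law $Z$ has a positive density on $\mathbb R$. If $T$ is a clipping map, then $R\ne Z$ implies that $R$ has an atom. Otherwise $T=\operatorname{prox}_{\lambda\rho}$. By Step 2, either $\rho$ has an interior kink, or it is affine on its domain. In the second case, integrability of $e^{-\rho}$ forces a finite endpoint, at which $\rho$ is finite by lower semicontinuity. In both cases $\partial\rho$ is a nondegenerate interval at some point. So $T$ is constant on an interval, which proves claim 2.

By (2), $r\ge r_*$. If $r=r_*$, equality in Cauchy–Schwarz gives $\Psi=r\Pi s_r$. Then $R$ is strictly increasing by Lemma B.2(4), contradicting claim 2. This proves claim 3. The final assertion follows from compactness of $\mathcal M$ and Theorem 3.3. ∎

### C.4 Proof of Theorem 3.5

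By rotational invariance, the least squares residual vector equals $(1-B)\varepsilon+\sqrt{B(1-B)}\,|\varepsilon|\,\xi$. Here $B\to\gamma$ in probability, and given $\varepsilon$ the vector $\xi$ is uniform on the unit sphere of $\varepsilon^\perp$. The empirical residual law therefore converges to $\mathcal T_\gamma P$ in $W_2$, and so does $\mathcal T_{p/n}\hat P$.

The map $\mathcal T_\gamma$ multiplies variances by $1-\gamma$, so the variance of $\hat P$ converges to $\sigma^2$. Dividing characteristic functions then shows that $\hat P\to P$ weakly, and hence in $W_2$. By Lemma B.2(1) and (3), $\hat a\to a:=\Pi s_{r_*}$ in $L^2$, in probability.

Let $e(r)=\langle a,Z_r\rangle-\gamma r$. This function is strictly convex, and $e'(r_*)=\|a\|^2-\gamma=0$. Lemma B.3(a) gives, uniformly in $t$,

$$\langle\hat a,Q_{\varepsilon+Xt}\rangle\ge e(|t|)-o_p(1)(1+|t|).$$

By Lemma B.2(4), $(r_*,Z_{r_*}-r_*a)\in\mathcal F$. Lemma B.3(b) then gives $\inf_t\langle\hat a,Q_{\varepsilon+Xt}\rangle\le e(r_*)+o_p(1)$. Since $e$ has a unique minimum and grows at least linearly, a minimizer exists with probability tending to one, and its norm converges to $r_*$. ∎

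## D Proofs for Section 4

In this appendix, $\gamma=p/n$ and $r_0=\sqrt{\gamma/I}$. Let $q=f\circ Z_0$ and $a^\circ=-q'$. The function $q$ is concave and vanishes at both endpoints, and $\|a^\circ\|^2=I$. Hardy's inequality, Cauchy–Schwarz and integration by parts give, respectively,

$$q/\tilde u\in L^2,\qquad q(u)=o(\sqrt{\tilde u})\ \text{ as }\tilde u\to0,\qquad\int q\,da^\circ=I.\tag{8}$$

For any $J\in\mathcal J$, the ratio $J(u)/u$ is nonincreasing, $J(u)/(1-u)$ is nondecreasing, and $|J'|\le J/\tilde u$.

With the convention $J(0)=J(1)=0$, let $a^J\in\mathcal C$ take the value $a_k=-n\{J(k/n)-J((k-1)/n)\}$ on the $k$th interval of length $1/n$. Summation by parts gives $\int J\,dQ_z=\langle a^J,Q_z\rangle$, which is convex in $z$. Write $\mu_k=a_{k+1}-a_k\ge0$.

Fix $\eta\in(0,1/4)$ and put $w=\lceil\eta p\rceil/n$. Let $J^w\in\mathcal J$ agree with $J$ on $[w,1-w]$ and decrease linearly to zero at both endpoints. Then $J^w\le J$, and $J/J^w\le2w/\tilde u$ for $\tilde u<w$. Hence

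$$M(R,J^w)\le M(R,J)+4w\qquad\text{for every }R.\tag{9}$$

Finally, set $J_n=J_{Q_\varepsilon}$ and $H_n=H(Q_\varepsilon)$. By (F3), $J_n\to q$ pointwise in probability.

### D.1 Control of the Learned Scores

**Lemma D.1.** *There is $C_n=O_p(1)$ such that $J_n\le C_nq$ on $[1/n,1-1/n]$.*

*Proof.* Take $R=Q_\varepsilon$ right-continuous. Call $v$ a node if $v\in\{0,1\}\cup\operatorname{supp}J_n''$. In this proof, values at $0$ and $1$ mean one-sided limits.

Let $v\le1/2$ be a node. Put $k=\lfloor nv\rfloor+1$, $j=\lceil k/8\rceil$ and $x=j/n$. For large $n$ we have $v+2x\le3/4$, so $J_n\ge J_n(v)/4$ on $[v,v+2x]$. Also $R^*(v)\le R(v)$, by (4) if $v>0$ and by (F1) if $v=0$. Using (4) and $dR^*=du/J_n$,

$$\frac{8x^2}{J_n(v)}\ge\int_v^{v+2x}(R^*-R^*(v))\ge\int_v^{v+2x}(R-R(v))\ge x(\varepsilon_{(k+j)}-\varepsilon_{(k)}).$$

Let $U_{(k)}=F_0(\varepsilon_{(k)})$ be the corresponding uniform order statistics, where $F_0$ is the distribution function of $P$. Since $f=q\circ F_0$,

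$$J_n(v)\le\frac{8j}{n(U_{(k+j)}-U_{(k)})}\max_{u\le U_{(k+j)}}q(u).$$

Represent the $U_{(k)}$ as normalized partial sums of exponential variables. The strong law of large numbers shows that the displayed fraction and $nU_{(k+j)}/k$ are $O_p(1)$ uniformly in $k$. By concavity, the maximum is then at most $O_p(1)q(k/n)$, and $q(k/n)\le q(v)+2q(1/n)$.

The same argument applies from the right. Thus at every node, $J_n$ is at most $O_p(1)$ times the concave function

$$q(u)+(1-u)q(1/n)+u\,q(1-1/n).$$

Since $J_n$ is affine between nodes, the bound holds everywhere. This function is at most $3q$ on $[1/n,1-1/n]$. ∎

**Lemma D.2.** *Suppose random $J\in\mathcal J$ converge to $q$ pointwise in probability, and let $d_n=d(J^w,J_n)$. Then*

$$\|a^{J^w}-a^\circ\|=o_p(1+d_n/\sqrt\gamma),$$

*and $da^{J^w}\to da^\circ$ vaguely on $(0,1)$ in probability.*

*Proof.* Convergence of concave functions implies convergence of their derivatives and difference quotients at points where the limit is differentiable. This proves the last claim. Bounded convergence gives $d_n=o_p(1)$.

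The function $\log(J^w/J_n)$ is $4/\tilde u$-Lipschitz within distance $\tilde u/2$ of $u$. If its absolute value at $u$ is at least $1$, it is at least $1/2$ on an interval of length $\tilde u/4$, and so $d_n^2\ge\tilde u/16$. Put $u_0=\max(w,17d_n^2)=o_p(1)$. For $\tilde u\ge u_0$, we conclude that $J^w\le eJ_n\le eC_nq$.

On this set, $|(J^w)'|\le eC_nq/\tilde u$. By (8) and dominated convergence, $(J^w)'1_{\{\tilde u\ge u_0\}}\to q'$ in $L^2$, in probability.

For $u<u_0$, concavity gives $|(J^w)'(u)|\le2eC_nq(u_0)/\max(u,w)$. Hence

$$\int_0^{u_0}((J^w)')^2\le8e^2C_n^2\,\frac{q(u_0)^2}w=o_p(u_0/w)=o_p(1+d_n^2/\gamma).$$

The right endpoint is treated in the same way. Finally, $a^{J^w}$ is obtained from $-(J^w)'$ by averaging over intervals of length $1/n$. This operation is an $L^2$ contraction and converges strongly to the identity. ∎

### D.2 Perturbation by One Gaussian Vector

Let $g_{[k]}$ be the coordinate of $g$ paired with $\varepsilon_{(k)}$, and define

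$$\Delta_k(r)=\frac1n\sum_{i\le k}(\varepsilon_{(i)}+rg_{[i]})-\frac1n\sum_{i\le k}(\varepsilon+rg)_{(i)}\ \ge0.$$

Summation by parts gives, for every $J$ and every vector $g$,

$$M(Q_{\varepsilon+rg},J)-M(Q_\varepsilon,J)=\frac rn\sum_{k=1}^na_kg_{[k]}+\sum_{k=1}^{n-1}\mu_k\Delta_k(r).\tag{10}$$

**Lemma D.3.**

1. *Uniformly in $J$, $\ |n^{-1}\sum_ka_kg_{[k]}|\le\|a^J\|\,o_p(\sqrt\gamma)$.*
2. *For any $\delta_n\to0$, uniformly in $k$ and $r\le\delta_n$, $\ \Delta_k(r)=\tfrac12r^2q(k/n)+o_p(r^2+\gamma)$.*
3. *For $J=J_n^w$, $\ \sum_k\mu_k\Delta_k(r_0)\le\gamma/2+o_p(\gamma)$.*

*Proof.* (1) The vector $(g_{[k]})$ is standard Gaussian. Its projection onto the monotone cone has expected squared length $\sum_{k\le n}1/k$ [1], and the same holds for its negative. This gives the bound $\|a^J\|\,O_p(\sqrt{\log n/n})$. Now use $\log n=o(p)$.

(2) Let $S_k(\tau)$ be $1/n$ times the sum of the $g_i$ over the $k$ smallest coordinates of $\varepsilon+\tau g$. It is defined for all but finitely many $\tau$, and $\Delta_k(r)=\int_0^r(S_k(0)-S_k(\tau))\,d\tau$.

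The functions $1\{\varepsilon_1+\tau G\le x\}$ and $G1\{\varepsilon_1+\tau G\le x\}$ form VC-subgraph classes with square-integrable envelopes. Their means are $F_\tau(x)$ and $-\tau f_\tau(x)$. Their empirical means differ from these by $O_p(n^{-1/2})$ uniformly [19, Theorem 2.14.1]. As $\tau\to0$, we have $F_\tau\to F_0$ and $f_\tau\to q\circ F_0$ uniformly. Evaluating at the $k$th order statistic gives

$$S_k(\tau)=-\tau\{q(k/n)+o_p(1)\}+O_p(n^{-1/2}).$$

Integrate, and note that $r/\sqrt n\le(r^2+\gamma)/\sqrt p$.

(3) Here $\mu_k=0$ unless $w\le k/n\le1-w$. For such $k$, put $x=\varepsilon_{(k)}$. The inequality $\sum_{i\le k}z_{(i)}\ge kx-\sum_i(x-z_i)_+$ gives

$$\Delta_k(r_0)\le\frac1n\sum_i(r_0|g_i|-|\varepsilon_i-x|)_+.$$

Let $P_n$ be the empirical law of the errors. With probability tending to one, every interval $B$ satisfies $P_n(B)\le2P(B)+C\log n/n$, by Bernstein's inequality on a grid of quantiles. Since $nw\to\infty$, we may also assume that $U_{(k)}$ and $1-U_{(k)}$ are within a factor of two of $k/n$ and $1-k/n$ for all these $k$.

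Log-concavity then gives $f(x+y)\le2q(k/n)e^{L|y|}$, where $L=\sup_{\tilde u\ge w/2}q(u)/\tilde u$. By (8), $r_0L\to0$. Therefore

$$\mathbb E[\Delta_k(r_0)\mid\varepsilon]\le\int_0^\infty\mathbb P(r_0|G|>y)\,P_n([x-y,x+y])\,dy\le C\Big(r_0^2q(k/n)+\frac{r_0\log n}n\Big).$$

Lemma D.1 gives $\sum_k\mu_k\le2C_nL$, so the last term contributes $o_p(\gamma)$ after summation against $\mu_k$. Since $d(J_n^w,J_n)^2\le2w$, Lemma D.2 gives $a^J\to a^\circ$ in $L^2$. Hence $\sum_k\mu_kq(k/n)=\langle a^J,a^\circ\rangle\to I$.

Let $\chi:(0,1)\to[0,1]$ be continuous with compact support, and put $I_\chi=\int\chi q\,da^\circ$. By part (2) and vague convergence,

$$\sum_k\chi(k/n)\mu_k\Delta_k(r_0)=\tfrac12r_0^2I_\chi+o_p(\gamma).$$

The rest of the sum is nonnegative and has conditional mean at most $Cr_0^2(I-I_\chi)+o_p(\gamma)$. Apply Markov's inequality and let $\chi\uparrow1$. ∎

### D.3 Proof of Theorem 4.1

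We bound the optimal value from above, and then show that this value is possible only if $\hat r$ is close to $r_0$.

**Upper bound.** Take $J=J_n^w$ and

$$K=\{z:M(Q_z,J)\le M(Q_\varepsilon,J)-\gamma/2+\eta\gamma\}.$$

This set is closed, convex and determined by $\varepsilon$. For $z=\varepsilon+r_0g$, identity (10) and Lemma D.3 give

$$M(Q_z,J)\le M(Q_\varepsilon,J)+\gamma/2+o_p(\gamma).$$

Bounded Lipschitz functions are dense in $L^2(P)$. Choose such a function $\phi$ with $\|\phi\circ Z_0\|<1$ and $\langle a^\circ,\phi\circ Z_0\rangle>(1-\eta/2)\sqrt I$. Set $z'_i=z_i-r_0\sqrt\gamma\,\phi(z_i)$. For large $n$ this preserves the order of the coordinates, so

$$M(Q_{z'},J)=M(Q_z,J)-r_0\sqrt\gamma\,\langle a^J,\phi\circ Q_z\rangle\le M(Q_z,J)-(1-\eta/2)\gamma+o_p(\gamma).$$

Also $|z'-z|=r_0\sqrt p\,(\|\phi\circ Z_0\|+o_p(1))$. Thus, with probability tending to one, $z'\in K$ and $|z'-z|\le r_0|h|$. By Lemma B.1(b), some residual vector $\varepsilon+Xt$ lies in $K$ with probability tending to one. On that event, Theorem 3.2 and (9) give

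$$H(\hat R)\le H_n-\gamma/2+\eta\gamma+4w.\tag{11}$$

**Lower bound.** Theorem 3.3 and (F4) give $\hat r\to0$ and $\hat R\to Z_0$ in $L^1$, in probability. Choose $\delta_n\to0$ with $\mathbb P(\hat r\le\delta_n)\to1$. By (F3), Lemma D.2 applies to $J_{\hat R}$. Now put $J=(J_{\hat R})^w$ and $d_n=d(J,J_n)$.

Let $\mathcal G$ be the set of vectors $g$ for which parts (1) and (2) of Lemma D.3 hold, with their $o_p(1)$ factors replaced by a deterministic sequence tending to zero sufficiently slowly. Then $\mathbb P(g\in\mathcal G)\to1$. Apply Lemma B.1(a) with $b=\sqrt p+p^{1/4}$. With probability tending to one, there is $g\in\mathcal G$ such that

$$\|\hat R-Q_{\varepsilon+\hat rg}\|\le\hat r\sqrt\gamma\,(1+o(1)).$$

For this $g$, combine (9), (10) and (3):

$$H(\hat R)\ge M(\hat R,J)-4w\ge H_n+\frac{d_n^2}3+\sum_k\mu_k\Delta_k(\hat r)-\|a^J\|\,\hat r\sqrt\gamma\,(1+o(1))-4w.$$

All terms of the sum are nonnegative. Inserting a cutoff $\chi$ as in Lemma D.3, using vague convergence and letting $\chi\uparrow1$ gives

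$$\sum_k\mu_k\Delta_k(\hat r)\ge\tfrac12I\hat r^2-o_p(\hat r^2+\gamma).$$

Lemma D.2 gives

$$\|a^J\|\,\hat r\sqrt\gamma\le\sqrt{I\gamma}\,\hat r+o_p(\hat r^2+\gamma+d_n^2).$$

The term $d_n^2/3$ absorbs $o_p(d_n^2)$. Completing the square, we obtain

$$H(\hat R)\ge H_n-\gamma/2+\tfrac12I(\hat r-r_0)^2-4w-o_p(\hat r^2+\gamma).\tag{12}$$

Since $w/\gamma\to\eta$ and $\hat r^2\le2(\hat r-r_0)^2+2r_0^2$, inequalities (11) and (12) imply

$$(\hat r/r_0-1)^2\le18\eta+o_p(1).$$

As $\eta$ is arbitrary, $\hat r/r_0\to1$ in probability. ∎
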